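\documentclass[11pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb F}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\C}{\mathcal C}
\newcommand{\D}{\mathcal D}
\newcommand{\V}{\mathbf V}
\newcommand{\ii}{\mathrm i}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\Mat}{Mat}

\title[A finiteness theorem for perfect sum-rank codes]
{A finiteness theorem for linear perfect multiple-error-correcting sum-rank codes with blocks of bounded size}
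\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{94B05; 94B65; 11T71; 11B30}
\keywords{Sum-rank metric; perfect code; mixed code; sphere-packing bound}

\begin{document}

\begin{abstract}
We study perfect codes in sum-rank metric spaces whose blocks may have different shapes. Fix a finite field and an upper bound on the size of the blocks. We prove that, apart from the binary repetition codes, only finitely many linear perfect codes correct two or more errors. The number of blocks, the mixture of shapes and the radius are unrestricted, and linearity over the prime field is enough. Under the same bound and with the same exception, the radius of a perfect code is bounded even without linearity. For linear codes correcting two or three errors we also show that the sphere-packing bound is missed by a relative amount of larger order than $1/t$, where $t$ is the number of blocks. The main tool is a divisibility theorem for character sums that take few values with positive probability. The constants are not explicit.
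\end{abstract}

\maketitle

\section{Introduction}

Let $\Pi$ be a finite abelian group with a translation-invariant metric, and let $\V_e$ be the number of points in a ball of radius $e$. A \emph{code} is a subset $\C\subseteq\Pi$ with $|\C|\geq2$. When the balls of radius $e$ around the codewords are disjoint, we have the \emph{sphere-packing bound}
\begin{equation}\label{eq:sp}
|\C|\,\V_e\leq|\Pi|.
\end{equation}
The code is \emph{$e$-perfect} if these balls partition $\Pi$.

In the Hamming metric over an alphabet of prime power size, the work of van Lint \cite{vL}, Tiet\"av\"ainen \cite{Ti}, and Zinoviev and Leontiev \cite{ZL} shows that an $e$-perfect code with $e\geq2$
\begin{itemize}
\item is a binary repetition code, that is, a pair of complementary binary words of odd length; or
\item has the parameters of one of the two Golay codes.
\end{itemize}
In the rank metric there are no non-trivial perfect codes; see \cite{Lo}.

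The sum-rank metric contains both cases. A word is a list of $t$ matrices over $\F_q$, possibly of different shapes, and its weight is the sum of their ranks. The study of perfect codes in this metric began with Mart\'inez-Pe\~nas \cite{MP}. Del Prete, Roccolano and Zullo \cite{DRZ} considered linear codes with equal square blocks. They excluded several ranges of parameters by estimating $\V_e$ and by reducing it modulo $q$. Further non-existence results are due to Abiad, Khramova, Polak and Zullo \cite{AKPZ}, and an approach through association schemes is due to Shi, Wang and Sol\'e \cite{SWS}. When every block has one row, one obtains the older problem of \emph{perfect mixed codes}; see Heden \cite{He} and van Wee \cite{vW}.

Two difficulties appear when the shapes vary. First, the condition that $\V_e$ divide $|\Pi|$ has infinitely many solutions already for $e=2$ and blocks of size at most $2\times2$ (Remark \ref{rem:volume}). Second, the Lloyd polynomial has several variables. Its zeros form a hypersurface, so the classical argument with the sum and the product of the zeros is not available.

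In this paper we prove that, for blocks of bounded size, the picture for linear codes is nevertheless the one of the Hamming metric, up to finitely many exceptions. A code is \emph{additive} if it is a subgroup of $\Pi$. Every $\F_q$-linear code is additive.

\begin{theorem}\label{thm:main}
For every prime power $q$ and every positive integer $b$ there is a number $t_0(q,b)$ with the following property. Let $\C$ be an additive $e$-perfect sum-rank metric code over $\F_q$, with $e\geq2$, whose blocks have at most $b$ rows and at most $b$ columns. Then $\C$ is a binary repetition code or has at most $t_0(q,b)$ blocks.
\end{theorem}

To our knowledge this is new even for mixed codes. The two hypotheses, additivity and bounded blocks, cannot both be removed. Indeed, Etzion and Greenberg \cite{EG} used Preparata codes to construct infinitely many $2$-perfect mixed codes with one large coordinate.

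Sections \ref{sec:prel} and \ref{sec:balls} contain the notation and the Fourier description of balls. The proof of Theorem \ref{thm:main} then has the following parts, in which $q$ and $b$ are fixed.
\begin{itemize}
\item Perfect codes other than binary repetition codes have bounded radius, whether or not they are additive (Theorem \ref{thm:radius}).
\item On the points where an integral character sum takes one of a few prescribed values, it is almost invariant, modulo a large power of the characteristic, under a subspace of bounded codimension (Theorem \ref{thm:div}).
\item For $e\in\{2,3\}$ and any constant $A$, additive codes of minimum distance at least $2e+1$ satisfy $|\C|\V_e\leq(1-A/t)|\Pi|$ when $t$ is large (Theorem \ref{thm:23}).
\item For fixed $e\geq4$ there is no additive $e$-perfect code when $t$ is large (Theorem \ref{thm:4}).
\end{itemize}

The approximation of Lloyd polynomials by Hermite polynomials goes back to Bannai \cite{Ba}, and the study of their central zeros for large radius to Best \cite{Be}. Theorem \ref{thm:div} replaces the classical divisibility of codes with few weights \cite{De72}, which does not apply here because the number of dual weights is not known to be bounded. Its proof rests on the theory of non-classical polynomials of Tao and Ziegler \cite{TZ}.

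\section{Sum-rank metric codes}\label{sec:prel}

Throughout, $q$ is a power of the prime $p$, the integer $b$ is fixed, and $v_p$ is the $p$-adic valuation. Implied constants may depend on $q$ and $b$. After transposing some blocks, the ambient space is
\[
\Pi=\Mat(\mathbf n,\mathbf m,\F_q)=\bigoplus_{i=1}^tM_i,\qquad M_i=\F_q^{n_i\times m_i},\qquad 1\leq n_i\leq m_i\leq b.
\]

\begin{definition}
The \textbf{sum-rank weight} of $X=(X_1,\dots,X_t)$ is $\wt(X)=\sum_i\rk(X_i)$, and the distance between $X$ and $Y$ is $\wt(X-Y)$. The \textbf{shape} of the $i$-th block is $n_i\times m_i$. We call $\Pi$ a \textbf{Hamming space} if all its blocks have one and the same shape $1\times m$.
\end{definition}

In a Hamming space the metric is the Hamming metric over $q^m$ symbols, so the classification recalled above applies.

Write $X\preceq Y$ if $\wt(Y)=\wt(X)+\wt(Y-X)$. By the triangle inequality this relation is transitive, and it holds if and only if it holds in every block. Below a given word there are words of every smaller weight. In particular, an $e$-perfect code has minimum distance at least $2e+1$.

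\begin{definition}
Let $t_\tau\geq1$ be the number of blocks of a shape $\tau$ occurring in $\Pi$. The \textbf{profile} of a word is the vector $x=(x_{\tau,r})$, where $x_{\tau,r}$ counts its blocks of shape $\tau$ and rank $r$. A \textbf{real profile} is a real vector with the same indices and $\sum_rx_{\tau,r}=t_\tau$ for all $\tau$. A \textbf{displacement} $y$ is a difference of two real profiles, and $\|y\|=\sum|y_{\tau,r}|$.
\end{definition}

\section{Balls and their Fourier transforms}\label{sec:balls}

Let $\zeta=\exp(2\pi\ii/p)$. For $X,Y\in\Pi$ put
\[
\chi_Y(X)=\zeta^{\mathrm{Tr}_{\F_q/\F_p}\left(\sum_i\mathrm{tr}(X_iY_i^{\top})\right)}.
\]
A function of $Y$ has \textbf{order at most $k$} if it is a linear combination of the functions $Y\mapsto\chi_Y(X)$ with $\wt(X)\leq k$. Orders are subadditive under products. We denote by $\nu$ the uniform distribution on $\Pi$.

The polynomial
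\[
P_i(z)=\sum_{X\in M_i}\chi_Y(X)z^{\rk X}=1+\theta_iz+\eta_iz^2+\cdots
\]
has integer coefficients and depends only on the shape and the rank of $Y_i$. Let $k_i$ and $k_i'$ be the numbers of matrices of rank one and two in $M_i$. Under $\nu$ the functions $1,\theta_i,\eta_i$ are orthogonal, with $\E\theta_i^2=k_i$ and $\E\eta_i^2=k_i'$. The intersection numbers of the bilinear forms graph \cite[Section 9.5]{BCN} give
\[
\theta_i^2=k_i+a_i\theta_i+q(q+1)\eta_i,\qquad a_i=q^{m_i}+q^{n_i}-q-2.
\]
Set
\[
K=\sum_ik_i,\qquad S=\sum_i\theta_i,\qquad T=\sum_i\bigl(a_i\theta_i+(q^2+q-2)\eta_i\bigr),\qquad s=\frac S{\sqrt K},
\]
so that $K\asymp t$. Define $L_j$ and $\pi_k$ by
\begin{equation}\label{eq:gen}
F(z)=\frac1{1-z}\prod_{i=1}^tP_i(z)=\sum_{j\geq0}L_jz^j=\exp\Bigl(\sum_{k\geq1}\pi_kz^k\Bigr).
\end{equation}
Then $L_e(Y)=\sum_{\wt(X)\leq e}\chi_Y(X)$, the function $\pi_k$ has order at most $k$, and
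\begin{equation}\label{eq:pi}
\pi_1=S+1,\qquad \pi_2=\tfrac12(1-K-T),\qquad |\pi_k|\leq tC^k
\end{equation}
for a constant $C$. The functions $S$ and $T$ are linear forms in the profile of $Y$, and the $\pi_k$ are affine in it. We use this to define $F$ and $L_j$ on real profiles, and $S$ and $T$ on displacements.

The next lemma is the usual form of Lloyd's condition; compare \cite{De73}.

\begin{lemma}\label{lem:lloyd}
Let $\C$ have minimum distance at least $2e+1$, and put
\[
\mu(Y)=\frac1{|\C||\Pi|}\Bigl|\sum_{c\in\C}\chi_Y(c)\Bigr|^2.
\]
Then $\mu$ is a probability distribution, and $\E_\mu f=\E_\nu f$ whenever $f$ has order at most $2e$. If $\C$ is $e$-perfect, then $L_e(Y)=0$ for every $Y\neq0$ in the support of $\mu$.
\end{lemma}

\begin{proof}
By orthogonality, $\E_\mu\chi_Y(X)=|\C\cap(\C+X)|/|\C|$. This is $1$ for $X=0$ and $0$ for $0<\wt(X)\leq2e$. If $\C$ is perfect, then $L_e(Y)\sum_c\chi_Y(c)=\sum_{X\in\Pi}\chi_Y(X)$, which vanishes for $Y\neq0$.
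\end{proof}

Suppose that $\Pi$ is not a Hamming space, and let $\tau_0$ be a most frequent shape. If $\tau_0$ has at least two rows, put $\tau_*=\tau_0$. Otherwise let $\tau_*$ be most frequent among the remaining shapes. The number $t_*=t_{\tau_*}\geq1$ measures how far $\Pi$ is from a Hamming space.

\begin{lemma}\label{lem:disp}
Suppose that $\Pi$ is not a Hamming space.
\begin{enumerate}[(a)]
\item There is an integer displacement $y^0$, supported on the shapes $\tau_0,\tau_*$ and depending only on them, with $S(y^0)=0$ and $T(y^0)\neq0$.
\item If a displacement satisfies $S(y)=0$ and $|y_{\tau,r}|\leq\lambda\sqrt{t_\tau}$ for all $\tau,r$, then $\|y\|=O(\lambda\sqrt{t_*})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $\tau_*$ has at least two rows, then $1,\theta_i,\eta_i$ are linearly independent functions of the rank on such a block, and $y^0$ can be supported on $\tau_*$. Otherwise $\tau_0$ and $\tau_*$ are different shapes with one row, so they have different values of $a_i$. Choose the two parts of $y^0$ to give opposite non-zero contributions to $S$.

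(b) We have $t_\tau\leq t_*$ unless $\tau=\tau_0$ and this shape has one row. In that case the $\tau_0$-part of $y$ is determined by its contribution to $S$, hence by the other parts.
\end{proof}

\begin{remark}\label{rem:volume}
Let $q=2$, and take $t_1,t_2,t_3$ blocks of shapes $1\times1$, $1\times2$, $2\times2$. Then $K=t_1+3t_2+9t_3$ and
\[
2\V_2=K^2+K+2-6t_2-60t_3.
\]
For any $j\geq1$, choose $t_2,t_3\geq0$ with $6t_2+60t_3=4^j+2$, and then $t_1$ with $K=4^j$. We get $\V_2=2^{4j-1}$. So the divisibility condition coming from \eqref{eq:sp} cannot prove Theorem \ref{thm:main}.
\end{remark}

\section{Perfect codes with large minimum distance}\label{sec:large}

In this section the codes need not be additive. We show that the integer zeros of $L_e$ would have to be well spread when $e$ is large, and that this is incompatible with the shape of the hypersurface $L_e=0$. We start with an analogue of the bound of Tits \cite{Tits} for Steiner systems.

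\begin{lemma}\label{lem:tits}
If $\Pi$ is not a Hamming space and contains an $e$-perfect code with $e\geq b$, then $e^2\leq b^2q^{b^2}t$.
\end{lemma}

\begin{proof}
Translate the code so that it contains $0$. Every word $X$ of weight $e+1$ lies below a unique codeword $c(X)$ of weight $2e+1$. Fix such a codeword $c$ and a block $i$ with $m_i\geq2$. There is a rank-one matrix $E\in M_i$ with $E\not\preceq c_i$. Indeed, if $\rk c_i<m_i$, take the row space of $E$ outside that of $c_i$. Otherwise $c_i$ is invertible, and we take $E=c_iN$ with $N$ nilpotent of rank one.

Since $e\geq b$, there is $X\preceq c$ of weight $e+1$ with $X_i=0$. Put $Y=X+E$. For every $j$ with $Y_j\neq0$, choose $Y^j\preceq Y$ of weight $e+1$ differing from $Y$ only in block $j$. The codewords $c(Y^j)$ are distinct. For if two of them coincide, this codeword lies above $Y$ in every block. It then lies above $X$ and equals $c$, which gives $E\preceq c_i$.

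We thus have at least $(e+2)/b>1$ words $c(Y^j)-Y$, of weight at most $e+1$ and at mutual distance at least $2e+1$. Each has weight at least $e$, hence at least $e/b$ non-zero blocks. No two have the same non-zero matrix in the same position, as their distance would be at most $2e$. Therefore $(e/b)^2\leq\sum_i|M_i|$.
\end{proof}

The next proof uses Fourier smoothing, a standard device for distributions with bounded independence; see \cite{DKN}.

\begin{lemma}\label{lem:dense}
For every $\delta>0$ there is $R$ such that the following holds for all large $e$. Let $\C$ have minimum distance at least $2e+1$. With $\nu$-probability at least $1-\delta$, the profile $x$ is \emph{good}: some word in the support of $\mu$ has a profile $x'$ with
\[
|x_{\tau,r}-x'_{\tau,r}|\leq R\sqrt{t_\tau/e}\qquad\text{for all }\tau,r.
\]
\end{lemma}

\begin{proof}
Let $\bar x=\E_\nu x$ and $Z=((x_{\tau,r}-\bar x_{\tau,r})/\sqrt{t_\tau})_{\tau,r}$. This vector has bounded dimension $N$, and its coordinates have order at most $b$. Let $d$ be the largest even integer not exceeding $2e/b$. The moments of $Z$ up to degree $d$ agree under $\mu$ and $\nu$. Hoeffding's inequality gives $\E_\nu(\omega\cdot Z)^d\leq(C|\omega|\sqrt d)^d$. By Taylor's formula, the two characteristic functions of $Z$ differ by at most
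\[
2(C|\omega|\sqrt d)^d/d!\leq2^{1-d}\qquad\text{for }|\omega|\leq c\sqrt e,
\]
where $c>0$ is a small constant.

Let $W$ be an independent random vector whose characteristic function vanishes outside the ball of radius $c$, for instance with a product of Fej\'er densities. By Fourier inversion, the two densities of $Z+W/\sqrt e$ differ uniformly by $O(e^{N/2}2^{-d})=o(1)$. The distributions are tight, so their total variation distance is $o(1)$.

Choose $R$ with $\PP(|W|>R/2)<\delta/3$, and let $\mathcal Z$ be the set of values of $Z$ on the support of $\mu$. The distance from $Z+W/\sqrt e$ to $\mathcal Z$ exceeds $R/(2\sqrt e)$ with probability less than $\delta/3$ under $\mu$, hence at most $\delta/3+o(1)$ under $\nu$. So the distance from $Z$ to $\mathcal Z$ exceeds $R/\sqrt e$ with $\nu$-probability at most $2\delta/3+o(1)$.
\end{proof}

Put $\rho=\sqrt{e/K}$, and let $\Omega_A$ be the set of real profiles with $\|x-\bar x\|\leq A\sqrt t$.

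\begin{lemma}\label{lem:phase}
Fix $A$, and let $e\to\infty$ with $e^2\leq b^2q^{b^2}t$. For large $e$ there is a smooth function $\Phi:\Omega_A\to\R$ such that $L_e(x)=0$ if and only if $\Phi(x)\in\pi\Z$. Its derivative along a displacement $y$ satisfies, uniformly on $\Omega_A$,
\begin{equation}\label{eq:phase}
\partial_y\Phi(x)=(1+o(1))\rho S(y)-\frac{\rho^2}{2\sqrt e}\bigl(s(x)T(y)+\vartheta\bigr),\qquad|\vartheta|\leq C_0\|y\|,
\end{equation}
where $C_0$ does not depend on $A$.
\end{lemma}

\begin{proof}
We have $\rho=O(e^{-1/2})$ and $t\rho^3=O(\sqrt e)$, and $S,T=O(A\sqrt t)$ on $\Omega_A$. By \eqref{eq:pi}, for $|w|\leq2$,
\[
\log F(\rho w)=-\frac{ew^2}2+\sqrt e\,g(w),\qquad g(w)=sw+O(1)+O(A\rho),
\]
with $g$ holomorphic. Hence $g'(\ii)=s+O(1)$, with a constant independent of $A$ once $e$ is large. Since $F$ has real coefficients, Cauchy's formula gives
\[
L_e=\frac{\rho^{-e}}\pi\operatorname{Re}I,\qquad I=\int_{-\pi/2}^{\pi/2}F(\rho w)w^{-e}\,d\varphi,\qquad w=\ii\exp(\ii\varphi).
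\]
Put $\varphi=u/\sqrt e$, so that $w=\ii-u/\sqrt e+O(u^2/e)$. The integrand, divided by its value at $\varphi=0$, equals $\exp(-u^2-g'(\ii)u+o(1))$ for bounded $u$. On the whole interval its modulus is at most
\[
\exp\bigl(-e\sin^2\varphi+O_A(|u|)\bigr)\leq\exp\bigl(-4u^2/\pi^2+O_A(|u|)\bigr).
\]
By dominated convergence, its integral in $u$ is $\sqrt\pi\exp(g'(\ii)^2/4)+o(1)$, so $I\neq0$. Let $\langle\cdot\rangle$ denote the average with respect to the complex measure $I^{-1}F(\rho w)w^{-e}d\varphi$. In the same way $\langle u\rangle=-g'(\ii)/2+o(1)$. Therefore, uniformly for holomorphic $h$ bounded by a fixed constant on $|w|\leq2$,
\[
\langle h(w)\rangle=h(\ii)+\frac{h'(\ii)g'(\ii)+o(1)}{2\sqrt e}.
\]
In particular, $\operatorname{Im}\langle w\rangle=1+o(1)$ and $\operatorname{Im}\langle w^2\rangle=(s+O(1))/\sqrt e$.

On the convex set $\Omega_A$ take a continuous branch of $\Phi=\arg I-\pi/2$. Then
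\[
\partial_y\Phi=\operatorname{Im}\langle\partial_y\log F(\rho w)\rangle
=\rho S(y)\operatorname{Im}\langle w\rangle-\frac{\rho^2}2T(y)\operatorname{Im}\langle w^2\rangle+O(\rho^3\|y\|).
\]
Since $\rho^3=O(\rho^2/\sqrt e)$, this is \eqref{eq:phase}.
\end{proof}

\begin{theorem}\label{thm:radius}
There is $e_0(q,b)$ such that every $e$-perfect code over $\F_q$ with blocks of size at most $b\times b$ and $e>e_0(q,b)$ is a binary repetition code.
\end{theorem}

\begin{proof}
Otherwise there is a sequence of $e$-perfect codes with $e\to\infty$, in spaces that are not Hamming spaces. By Lemma \ref{lem:tits} we may use Lemma \ref{lem:phase}. Pass to a subsequence on which the set of shapes, $\tau_0$ and $\tau_*$ are fixed, and each $t_\tau$ is constant or tends to infinity.

For constants $H,A>0$ to be chosen, let $\Omega=\{x\in\Omega_A:s(x)\geq H\}$. Suppose that $x$ and $x+y$ are integer profiles in $\Omega$ with
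\[
\Phi(x)=\Phi(x+y),\qquad\|y\|=O(|S(y)|+1/\rho).
\]
Integrating \eqref{eq:phase} along the segment gives $(1+o(1))S(y)=o(1)$. As $S(y)$ is an integer, it vanishes. Integrating \eqref{eq:phase} again, we conclude that
\begin{equation}\label{eq:flat}
S(y)=0\qquad\text{and}\qquad H|T(y)|\leq C_0\|y\|.
\end{equation}
We find a pair violating \eqref{eq:flat}.

\smallskip
\noindent\textbf{Case 1:} $t_*\to\infty$.
Take $y^0$ from Lemma \ref{lem:disp}, and fix $H>4C_0\|y^0\|/|T(y^0)|$. By the central limit theorem and Chebyshev's inequality, there are $A$ and $\delta>0$ such that
\begin{equation}\label{eq:typical}
x\in\Omega_{A/2},\qquad s(x)\geq H+1
\end{equation}
holds with $\nu$-probability at least $4\delta$. Take $R$ from Lemma \ref{lem:dense}. Let $N$ and $R'$ be constants, large in terms of $R$, and put $\ell=\lceil R'\sqrt{t_*/e}\,\rceil=o(\sqrt{t_*})$.

By the local limit theorem for the multinomial distribution, a shift by $j\ell y^0$ with $1\leq j\leq N$ changes the law of $x$ by $o(1)$ in total variation. So each $x+j\ell y^0$ is a good profile with probability at least $1-\delta-o(1)$. By Markov's inequality, for some $x$ satisfying \eqref{eq:typical} at least $N/2$ of these points are good.

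The nearby profiles $x^j$ given by Lemma \ref{lem:dense} lie in $\Omega$. In particular they are not the profile of the zero word, so $\Phi(x^j)\in\pi\Z$. Also $|S(x^j)-S(x)|=O(R/\rho)$. As $N$ is large, two of them have a difference $y$ with $|S(y)|\leq1/\rho$. We can write
\[
y=j\ell y^0+y',\qquad1\leq j\leq N,\qquad|y'_{\tau,r}|\leq2R\sqrt{t_\tau/e},
\]
so $\|y\|=O(1/\rho)$. By \eqref{eq:phase} the two values of $\Phi$ differ by at most $1+o(1)<\pi$. They are therefore equal, and \eqref{eq:flat} holds.

Now $S(y')=0$, and Lemma \ref{lem:disp} gives $\|y'\|=O(\ell R/R')$. As $R'$ is large, $|T(y)|\geq j\ell|T(y^0)|/2$ and $\|y\|\leq2j\ell\|y^0\|$. This contradicts \eqref{eq:flat}.

\smallskip
\noindent\textbf{Case 2:} $t_*$ is constant.
Then $\tau_0$ has one row, and the number $t'$ of blocks of other shapes is constant. Prescribe the entries of $Y$ in these $t'$ blocks. By Lemma \ref{lem:lloyd}, this event has positive $\mu$-probability, and the conditional moments of $S$ under $\mu$ and $\nu$ agree up to degree $2e-bt'$. Under the conditioned $\nu$, the function $S$ takes $t_{\tau_0}+1>e$ values. So no non-zero real polynomial in $S$ of degree at most $e-bt'$ has conditional mean square zero. Hence $S$ takes more than $e-bt'$ values under the conditioned $\mu$.

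The real profiles with the prescribed ranks in these $t'$ blocks form a line, parametrized by $S$. On this line $L_e$ is a polynomial of degree $e$ in $S$, with leading coefficient $1/e!$. By the above, all but at most $bt'$ of its roots are integer profiles.

Let $a$ be the value of $a_i$ for the shape $\tau_0$. The form $T-aS$ is constant on each such line, and there are two lines on which it takes different values. The displacement $y$ joining points of these two lines with equal $S$ is a fixed vector with $T(y)\neq0$. Take $H>C_0\|y\|/|T(y)|$. Take $A$ so large that the segments $H\leq s\leq H+1$ of both lines lie in $\Omega$.

By \eqref{eq:phase}, $\Phi$ increases along each segment by $(1+o(1))\sqrt e$, and its values at corresponding endpoints differ by $o(1)$. So some multiple of $\pi$ is attained at integer profiles on both segments. Their difference $y'$ satisfies $\|y'\|=O(1+|S(y')|)$. By \eqref{eq:flat}, $S(y')=0$, so $y'=y$ and $H|T(y)|\leq C_0\|y\|$. This is a contradiction.
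\end{proof}

\section{A divisibility theorem for character sums}\label{sec:div}

Let $V$ be a finite vector space over $\F_p$, and write $\Delta_hf(x)=f(x+h)-f(x)$.

\begin{definition}
An \textbf{integral character sum} is a function $f:V\to\Z$ that is a linear combination, with integer coefficients, of characters of $V$. For a subspace $U$, the \textbf{$U$-coupling} is the pair $(x,x')$ with $x$ uniform in $V$ and $x'$ uniform in $x+U$.
\end{definition}

Averaging an integral character sum over the cosets of a subspace deletes some characters. The result takes values that are rational algebraic integers, so it is again an integral character sum. Moreover, an $r$-fold difference of a character is divisible by $(1-\zeta)^r$, so
\begin{equation}\label{eq:diff}
v_p(\Delta_{h_1}\cdots\Delta_{h_r}f(x))\geq\frac r{p-1}.
\end{equation}
For any real functions $f,g$, the $U$-coupling satisfies
\begin{equation}\label{eq:coupling}
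\E f(x)g(x')=\sum_{\chi\in U^\perp}\widehat f(\chi)\overline{\widehat g(\chi)},\qquad\text{where }\widehat f(\chi)=\E f\overline\chi.
\end{equation}

A function $P:V\to\R/\Z$ is a \emph{polynomial of degree at most $d$} if all its $(d+1)$-fold differences vanish. Its Gowers norm $\|P\|_d\geq0$ is defined, for $d\geq1$, by
\[
\|P\|_d^{2^d}=\E_{x,h_1,\dots,h_d}\exp\bigl(2\pi\ii\,\Delta_{h_1}\cdots\Delta_{h_d}P(x)\bigr).
\]
We use the polynomial regularity lemma, together with the theorem that polynomials of high rank have small Gowers norm. In the following statement $\Lambda$ is the group generated by the polynomials of a regular factor.

\begin{proposition}[{Tao and Ziegler \cite{TZ}; see \cite[Section 2]{BFHHL}}]\label{prop:reg}
Fix $p$, $d$ and a function $\varepsilon:\mathbb N\to(0,1)$. For every polynomial $P$ of degree at most $d$ on $V$ there is a finite additive group $\Lambda$ of polynomials vanishing at $0$ such that
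\begin{itemize}
\item $|\Lambda|$ is bounded in terms of $p,d,\varepsilon$;
\item $P(x)$ is determined by the values $Q(x)$, $Q\in\Lambda$;
\item $\|Q\|_{\deg Q}\leq\varepsilon(|\Lambda|)$ for every non-zero $Q\in\Lambda$.
\end{itemize}
\end{proposition}

\begin{theorem}\label{thm:div}
Let $N,j$ be positive integers and $0<\delta<1$. Let $f$ be an integral character sum on $V$, and let $B$ be a set of at most $N$ integers. There is a subspace $U$, of codimension bounded in terms of $p,N,j,\delta$ only, whose coupling satisfies
\[
\PP\bigl(f(x)\in B\ \text{ and }\ f(x')\not\equiv f(x)\bmod p^j\bigr)\leq\delta.
\]
\end{theorem}

The idea is that, along the non-linear directions of a regular factor, one step costs two differences in \eqref{eq:diff}. This makes $f$ behave like a $p$-adic analytic function, which cannot return to one value too often without being nearly constant.

\begin{proof}
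Put $N_1=j(p-1)$ and $M=\lceil4NN_1/\delta\rceil$. By \eqref{eq:diff}, $f/p^{j+M}$ modulo $1$ is a polynomial of bounded degree. Apply Proposition \ref{prop:reg} with $\varepsilon(n)=\frac12n^{-4^M}$. Let $G=\operatorname{Hom}(\Lambda,\R/\Z)$, and let $\psi:V\to G$ be the evaluation map. There is $\Gamma:G\to\Z$ with
\[
f\equiv\Gamma\circ\psi\pmod{p^{j+M}}.
\]
Let $G_k$ be the annihilator of the elements of $\Lambda$ of degree less than $k$, so that $G_0=G_1=G$.

\smallskip
\noindent\textbf{Step 1: equidistribution.}
Let $0\leq n\leq2M$, and choose $x,h_1,\dots,h_n\in V$ independently and uniformly. For $I\subseteq\{1,\dots,n\}$ write $\Delta_I=\prod_{i\in I}\Delta_{h_i}$. We claim that
\[
(\Delta_I\psi(x))_I\in\prod_IG_{|I|}
\]
takes each value with probability between one half and twice the uniform one. This is a standard consequence of regularity, and we include the argument.

A non-trivial character of the product, evaluated at this tuple, has the form $\exp(2\pi\ii\sum_I\Delta_IQ_I(x))$. Here the $Q_I\in\Lambda$ are not all zero, and each non-zero $Q_I$ has degree at least $\max(1,|I|)$. Let $d$ be the largest degree, and let $I$ be maximal under inclusion with $\deg Q_I=d$. Apply the Cauchy--Schwarz inequality once in each variable $h_i$, $i\in I$, and $d-|I|$ times in $x$.

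The resulting differences kill the terms of degree less than $d$ and the terms whose index set does not contain $I$. What remains is a $d$-fold difference of $Q_I$ in independent directions. So the mean of the character has modulus at most $\|Q_I\|_d\leq\varepsilon(|\Lambda|)$. The product group has at most $|\Lambda|^{4^M}$ elements, and the claim follows by Fourier inversion.

Let $U$ be the common kernel of the elements of $\Lambda$ of degree one. Then $x'-x\in U$ if and only if $\psi(x')-\psi(x)\in G_2$, and $|V:U|=|G:G_2|$ is bounded. By the case $n=0$, the $U$-coupling satisfies
\begin{equation}\label{eq:four}
\PP\bigl(\psi(x)=\alpha,\ \psi(x')=\alpha+\beta\bigr)\leq\frac4{|G||G_2|}\qquad(\alpha\in G,\ \beta\in G_2).
\end{equation}

\smallskip
\noindent\textbf{Step 2: interpolation.}
Fix $\alpha\in G$, $\beta\in G_2$ and $0\leq r<M$. By Step 1 there are $x,h_1,\dots,h_{2r}$ such that $\psi(x)=\alpha$, and $\Delta_I\psi(x)$ equals $\beta$ for $I=\{1,2\},\dots,\{2r-1,2r\}$ and $0$ for all other non-empty $I$. Thus
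\[
\psi\Bigl(x+\sum_i\omega_ih_i\Bigr)=\alpha+(\omega_1\omega_2+\dots+\omega_{2r-1}\omega_{2r})\beta\qquad(\omega\in\{0,1\}^{2r}).
\]
In the alternating sum over $\omega$, each pair of coordinates produces one difference in the direction $\beta$. Hence the $r$-th difference of $u\mapsto\Gamma(\alpha+u\beta)$ at $0$ is congruent modulo $p^{j+M}$ to $c_r=\Delta_{h_1}\cdots\Delta_{h_{2r}}f(x)$. By Newton's formula,
\[
\Gamma(\alpha+u\beta)\equiv g(u):=\sum_{r<M}c_r\binom ur\pmod{p^{j+M}}\qquad(0\leq u<M).
\]
By \eqref{eq:diff} and $v_p(r!)\leq r/(p-1)$, we have $v_p(c_r/r!)\geq r/(p-1)$. So $g$ has $p$-integral coefficients, and its reduction modulo $p^j$ has degree less than $N_1$.

Suppose that $g(u)\equiv c\pmod{p^{j+M}}$ at $N_1$ distinct integers $u_i\in[0,M)$. Divide $g-c$ by $\prod_i(u-u_i)$. The quotient vanishes modulo $p^j$ for reasons of degree. The remainder vanishes modulo $p^j$ by Lagrange interpolation, because the denominators divide $(M-1)!$, whose valuation is less than $M$. In this situation, therefore,
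\begin{equation}\label{eq:cont}
\Gamma(\alpha+\beta)\equiv\Gamma(\alpha)\pmod{p^j}.
\end{equation}

\smallskip
\noindent\textbf{Step 3: recurrence.}
Fix $c\in B$ and $\beta\in G_2$. Let $E$ be the set of $\alpha$ for which $\Gamma(\alpha+u\beta)\equiv c\pmod{p^{j+M}}$ holds at $u=0$, but holds for fewer than $N_1$ integers $u\in[0,M)$. For every $\alpha\in G$, fewer than $N_1$ indices $u\in[0,M)$ satisfy $\alpha+u\beta\in E$, as one sees by looking at the first such index. Averaging over $\alpha$ gives $|E|/|G|\leq N_1/M$.

If $\Gamma(\alpha)\equiv c\pmod{p^{j+M}}$ and $\alpha\notin E$, then \eqref{eq:cont} holds. By \eqref{eq:four}, the probability in the statement is at most $4NN_1/M\leq\delta$.
\end{proof}

\section{Additive codes with a large number of blocks}\label{sec:additive}

Fix $e\geq2$. We consider a sequence of additive codes of minimum distance at least $2e+1$ such that
\begin{equation}\label{eq:near}
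t\to\infty,\qquad|\Pi|/|\C|-\V_e=O(t^{e-1}).
\end{equation}
Implied constants may now depend on $e$ and on the constant in \eqref{eq:near}.

The distribution $\mu$ is uniform on the dual code $\D=\{Y:\chi_Y(c)=1\text{ for all }c\in\C\}$. Unless stated otherwise, expectations and Fourier coefficients refer to $\D$. The characters of $\D$ correspond to the cosets of $\C$, and $S$ is an integral character sum on $\D$. Counting the words in a ball gives
\begin{equation}\label{eq:size}
|\D|=p^r=K^e/e!+O(t^{e-1}),\qquad r=\dim_{\F_p}\D.
\end{equation}

Define the Hermite polynomials by $\exp(hz-z^2/2)=\sum_k\He_k(h)z^k/k!$, and let $h_1<\dots<h_e$ be the zeros of $\He_e$. Let $g_j$ be the polynomial of degree $e-1$ with $g_j(h_i)=\delta_{ij}$. Its mean $\gamma_j$ under the standard normal law is a Gauss quadrature weight, so $\gamma_j>0$. Let $J=J(Y)$ be the index of a zero nearest to $s(Y)$, and let $\one_j$ be the indicator of $J=j$.

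We need one count. Let $X$ have exactly $l$ non-zero blocks, and let $k$ be fixed. The number of ways to write $X$ as an ordered sum of $k$ words, each non-zero in exactly one block, is
\begin{equation}\label{eq:count}
O(t^{(k-l)/2}),
\end{equation}
because a block outside the support of $X$ is used at least twice or not at all.

\begin{lemma}\label{lem:clusters}
Assume \eqref{eq:near}.
\begin{enumerate}[(a)]
\item $\E(S-\sqrt Kh_J)^2=O(1)$.
\item $\one_j-g_j(s)\to0$ in $L^2$, and $\E\one_j\to\gamma_j$. The non-trivial Fourier coefficients of $\one_j$ tend to zero uniformly.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Replace $z$ by $z/\sqrt K$ in \eqref{eq:gen}. By \eqref{eq:pi} and $|T|=O(K)$,
\[
K^{-e/2}L_e=\frac{\He_e(s)}{e!}+O\Bigl(\frac{(1+|s|)^{e-1}}{\sqrt K}+\frac{|T|(1+|s|)^{e-2}}K\Bigr).
\]
The functions $(1+s^2)^{e-1}$ and $T^2(1+s^2)^{e-2}$ have order at most $2e$. By Lemma \ref{lem:lloyd} their means are $O(1)$ and $O(K)$. So the error term has mean square $O(1/K)$.

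For $Y\in\D\setminus\{0\}$, the number $-L_e(Y)$ is the sum of $\chi_Y$ over the $O(t^{e-1})$ cosets of $\C$ that miss the ball of radius $e$ around $0$. By Parseval's identity, $\E[L_e^2\one_{Y\neq0}]=O(t^{e-1})$. Hence $\E[\He_e(s)^2\one_{Y\neq0}]=O(1/K)$. The zeros of $\He_e$ are simple, so $|s-h_J|=O(|\He_e(s)|)$. Finally, $Y=0$ contributes $O(K^2/|\D|)=O(1)$ to the mean in (a).

(b) By (a), $\one_j-g_j(s)\to0$ in probability. Since $s$ is bounded in $L^{2e}$, the convergence holds in $L^2$. By Lemma \ref{lem:lloyd} and the central limit theorem, $\E g_j(s)\to\gamma_j$. Every coset contains at most one word of weight at most $e$. So by \eqref{eq:count} the non-trivial Fourier coefficients of $s^k$, $k\leq e$, are $O(t^{-1/2})$.
\end{proof}

We treat $e\in\{2,3\}$ and $e\geq4$ separately. In the first case we exclude more than perfect codes. Averaging over random subspaces, as in Step 2 below, is used in \cite{GOSSW} to prove granularity of Fourier coefficients. The final parity argument is modelled on Nyberg's bound for vectorial bent functions \cite{Ny}.

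\begin{theorem}\label{thm:23}
Fix $q$, $b$, $e\in\{2,3\}$ and $A>0$. If $t$ is large enough, every additive code over $\F_q$ with $t$ blocks of size at most $b\times b$ and minimum distance at least $2e+1$ satisfies
\[
|\C|\,\V_e\leq\Bigl(1-\frac At\Bigr)|\Pi|.
\]
\end{theorem}

\begin{proof}
Otherwise there is a sequence satisfying \eqref{eq:near}. The zeros of $\He_e$ are $\pm1$ for $e=2$ and $0,\pm\sqrt3$ for $e=3$. So $\epsilon=h_J/h_e$ takes values in $\{0,\pm1\}$.

\smallskip
\noindent\textbf{Step 1.} \emph{There are integers $Q=2h_e\sqrt K+O(1)$ with $v=v_p(Q)\to\infty$.}

By Lemma \ref{lem:clusters} we can fix $R$ with $\PP(|S-\sqrt Kh_J|>R)<\gamma_1\gamma_e/4$. Let $B$ be the set of integers within $R$ of one of the numbers $\sqrt Kh_i$. For a fixed $j$, apply Theorem \ref{thm:div} to $S$ with $\delta=\gamma_1\gamma_e/4$. By \eqref{eq:coupling} and Lemma \ref{lem:clusters}, the resulting coupling has $\PP(J(Y)=1,\,J(Y')=e)\to\gamma_1\gamma_e$.

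So for large $t$ there are $Y,Y'$ such that $S(Y')-S(Y)$ is divisible by $p^j$ and lies within $2R$ of $2h_e\sqrt K$. The constant $R$ does not depend on $j$. We may thus take for $Q$ an integer of largest valuation in this interval.

We now have
\begin{equation}\label{eq:decomp}
2S=Q\epsilon+\xi,\qquad\xi\text{ integer-valued},\qquad\E\xi^2=O(1).
\end{equation}

\smallskip
\noindent\textbf{Step 2.} \emph{The integers $Q'=Q/p^v$ are bounded.}

Suppose that $Q'\to\infty$ on a subsequence. Fix a large integer $l$, and put $k=2v-l$. For large $t$ we have $v\leq k\leq r$. The implied constants in this step do not depend on $l$ unless indicated.

Let $W$ be a uniformly random $k$-dimensional $\F_p$-subspace of $\D$. Let $\mathcal A$ be the set of words of weight one whose character is trivial on $W$. Then $\E_W|\mathcal A|\sim Kp^{-k}\asymp Q'^2p^l\to\infty$. Two words of weight one that are not $\F_p$-proportional give linearly independent characters, and their memberships in $\mathcal A$ are negatively correlated. Hence the variance of $|\mathcal A|$ is at most $p$ times its mean.

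Put $\Xi(Y)=\sum_{Z\in Y+W}\xi(Z)$. Then
\[
\E_W\operatorname{Var}\Xi=p^{2k}\,\E_W\sum_{1\neq\chi\in W^\perp}|\widehat\xi(\chi)|^2\leq p^k\,\E\xi^2.
\]
We can therefore fix $W$ with $|\mathcal A|\asymp Q'^2p^l$ and $\operatorname{Var}\Xi=O(p^k)$.

The average of $2S$ over $Y+W$ is the integral character sum
\[
f(Y)=2\sum_{X\in\mathcal A}\chi_Y(X).
\]
By \eqref{eq:decomp}, $p^kf\equiv\Xi\pmod Q$. In particular $p^v$ divides $\Xi$. By Chebyshev's inequality, $\Xi$ is then constant outside an event of probability $O(p^{k-2v})=O(p^{-l})$. Outside this event $f$ lies in one residue class modulo $Q'$. Since $\E f^2=4|\mathcal A|$, we also have $|f|\leq Q'p^l$ with probability $1-O(p^{-l})$.

Thus, with probability $1-O(p^{-l})$, the value of $f$ lies in an arithmetic progression $B'$ with difference $Q'$ and at most $2p^l+1$ terms. These terms are distinct modulo $p^{l+2}$. Apply Theorem \ref{thm:div} to $f$ and $B'$, with $j=l+2$ and $\delta=p^{-l}$. We obtain a subspace of codimension $O_l(1)$ whose coupling satisfies
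\[
\PP(f(Y)\neq f(Y'))=O(p^{-l}).
\]
On the other hand, the Fourier coefficients of $f$ are $0$ or $2$, so \eqref{eq:coupling} gives
\[
\E(f(Y)-f(Y'))^2=8|\mathcal A|-O_l(1).
\]
By Lemma \ref{lem:lloyd}, $\E f^4$ can be computed under $\nu$. There $f$ is a sum of at most $|\mathcal A|$ independent, bounded, centred variables, so $\E f^4=O(|\mathcal A|^2)$. By the Cauchy--Schwarz inequality, $\PP(f(Y)\neq f(Y'))\geq c$ for large $t$, with $c>0$ independent of $l$. This is a contradiction for large $l$.

\smallskip
\noindent\textbf{Step 3.}
Pass to a subsequence on which $Q'$ is constant. By \eqref{eq:size},
\[
Q'^{\,2e}p^{2ev-r}\longrightarrow(4h_e^2)^e\,e!.
\]
The left-hand side ranges over a discrete subset of the positive reals, so equality holds for large $t$. For $e=3$ the right-hand side is $2^7\cdot3^4$. This is impossible, since every prime other than $p$ must occur with an exponent divisible by $6$.

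For $e=2$ the right-hand side is $2^5$, which forces $p=2$, $Q'=1$ and $r=4v-5$. Put $n=v-1$. By \eqref{eq:size} and \eqref{eq:decomp},
\[
S(0)=K=4^n+O(1),\qquad S=2^n\epsilon+\xi/2,\qquad\epsilon=\pm1.
\]
Let $m=O(1)$ be the mean of $\xi/2$ on $\D\setminus\{0\}$, and let $k\in\{n,n+1\}$. A random $k$-dimensional subspace contains all pairs of distinct non-zero points of $\D$ with the same probability. By a second moment estimate, on some such subspace $W$ the sum of $\xi/2$ over $W\setminus\{0\}$ is $2^km+O(2^{k/2})$.

The sum of $\epsilon$ over $W\setminus\{0\}$ is odd, and the sum of $S$ over $W$ is divisible by $2^k$. It follows that $m+2^{n-k}$ is within $o(1)$ of an integer. This cannot hold for both $k=n$ and $k=n+1$.
\end{proof}

\begin{remark}
Additivity is necessary in Theorem \ref{thm:23}. The punctured Preparata codes have length $t=4^j-1$, minimum distance $5$ and $|\Pi|/|\C|-\V_2=(t-1)/2$. That no linear code has their parameters was proved by Brouwer and Tolhuizen \cite{BT}; see also \cite{CP}.
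\end{remark}

\begin{theorem}\label{thm:4}
Fix $q$, $b$ and $e\geq4$. If $t$ is large enough, there is no additive $e$-perfect code over $\F_q$ with $t$ blocks of size at most $b\times b$.
\end{theorem}

\begin{proof}
Suppose that there is a sequence of such codes with $t\to\infty$. It satisfies \eqref{eq:near}, and we may assume that no ambient space is a Hamming space. Put
\[
a=\frac1K\sum_ia_ik_i,\qquad\sigma^2=\sum_i\bigl((a_i-a)^2k_i+(q^2+q-2)^2k_i'\bigr),\qquad u=\frac{T-aS}\sigma.
\]
We have $\sigma^2=O(t)$ and $t_*=O(\sigma^2)$. The latter is clear if $\tau_*$ has at least two rows. Otherwise one of the shapes $\tau_0,\tau_*$ has $|a_i-a|\geq1/2$.

\smallskip
\noindent\textbf{Step 1: moments.}
Under $\nu$, the pair $(s,u)$ is a sum of independent centred pairs $(s_i,u_i)$ with $s_i=O(t^{-1/2})$ and $u_i=O(1)$. Also $\E_\nu s^2=\E_\nu u^2=1$ and $\E_\nu su=0$. So $u$ has bounded moments, and each fixed joint cumulant involving both $s$ and $u$ is $O(t^{-1/2})$. Consequently $\E_\nu ug_e(s)\to0$ and $\E_\nu u^2g_e(s)\to\gamma_e$.

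The functions $u^4$ and $u^2g_e(s)$ have orders at most $8$ and $e+3$, and both numbers are at most $2e$. Lemmas \ref{lem:lloyd} and \ref{lem:clusters} therefore give
\begin{equation}\label{eq:moments}
\E u^4=O(1),\qquad\E u\one_e\to0,\qquad\E u^2\one_e\to\gamma_e.
\end{equation}

\smallskip
\noindent\textbf{Step 2: the equation $L_e=0$.}
Let $(Y,Y')$ be any coupling of two uniform elements of $\D$. We mark values at $Y'$ by a prime, and write $o_P(1)$ for a quantity tending to zero in probability. We claim that, on the event $J=J'=e$,
\begin{equation}\label{eq:slope}
S-S'=\frac\sigma{\sqrt K}\Bigl(\frac{h_e}2(u-u')+o_P(1)\Bigr).
\end{equation}
For $2\leq k\leq e$ we can write $\pi_k=\text{constant}+\alpha_kS+Z_k$, with $\alpha_k=O(1)$ and $\E Z_k^2=O(\sigma^2)$. For $k=2$ take $Z_2=-\sigma u/2$. For $k\geq3$ take $\alpha_k=0$ if $\tau_0=\tau_*$. Otherwise every function of the rank of a block of shape $\tau_0$ is affine in $\theta_i$. We then choose $\alpha_k$ to cancel these blocks, which leaves $O(t_*)$ blocks.

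By \eqref{eq:gen}, $L_e$ is a polynomial in $\pi_1,\dots,\pi_e$ with $\partial L_e/\partial\pi_k=L_{e-k}$. On the event $J=J'=e$, uniformly along the segment from $(\pi_k)$ to $(\pi_k')$,
\[
L_i=K^{i/2}\bigl(\He_i(h_e)/i!+o_P(1)\bigr)\qquad(0\leq i<e).
\]
Put $\kappa=\He_{e-1}(h_e)/(e-1)!\neq0$. The three-term recurrence gives $\He_{e-2}(h_e)/(e-2)!=h_e\kappa$. Unless $Y$ or $Y'$ is zero, $L_e$ vanishes at both ends of the segment. By the mean value theorem,
\[
0=\sqrt K(\kappa+o_P(1))(S-S')+h_e\kappa(Z_2-Z_2')+\sigma\,o_P(1),
\]
which is \eqref{eq:slope}.

\smallskip
\noindent\textbf{Step 3: the contradiction.}
Suppose that the coupling satisfies
\begin{equation}\label{eq:spread}
\E\bigl[\one_e\one_e'(u-u')^2\bigr]\to2\gamma_e^2.
\end{equation}
Since $\E u^4=O(1)$, the Cauchy--Schwarz inequality gives a constant $c>0$, independent of the coupling, such that for large $t$
\begin{equation}\label{eq:far}
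\PP\bigl(J=J'=e,\ |u-u'|\geq\gamma_e\bigr)\geq c.
\end{equation}

Assume first that $\sigma/\sqrt K\to0$ on a subsequence. By \eqref{eq:moments}, the independent coupling satisfies \eqref{eq:spread}. Then \eqref{eq:slope} and \eqref{eq:far} give $0<|S-S'|<1$ with positive probability. This is impossible, as $S$ is integer-valued.

So $\sigma\asymp\sqrt t$. Expand $us^k$, for $k\leq e-1$, in the functions $\chi_Y(X)$. Only words of weight at most $e+1$ occur, and by \eqref{eq:count} a non-zero word has coefficient $O(t^{-1/2})$. A word of weight $e+1$ arises only when $k=e-1$ and all summands lie in its non-zero blocks, so its coefficient is $O(t^{-e/2})$.

A coset of $\C$ contains at most one word of weight at most $e$. It contains $O(t)$ words of weight $e+1$, because no two of them have the same non-zero matrix in the same position. Hence the non-trivial Fourier coefficients of $ug_e(s)$ tend to zero uniformly. By Lemma \ref{lem:clusters}, so do those of $u\one_e$ and $\one_e$. By \eqref{eq:coupling} and \eqref{eq:moments}, the coupling of any subspace of bounded codimension satisfies \eqref{eq:spread}. For such a coupling, \eqref{eq:slope} and \eqref{eq:far} give
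\[
\PP(J=J'=e,\ S\neq S')\geq c-o(1).
\]

Now fix $R$ with $\PP(|S-\sqrt Kh_J|>R)<c/8$. Apply Theorem \ref{thm:div} to $S$, with $B$ the set of integers within $R$ of $\sqrt Kh_e$, with $p^j>2R$ and with $\delta=c/4$. Two elements of $B$ that are congruent modulo $p^j$ are equal. So the resulting coupling has $\PP(J=J'=e,\ S\neq S')\leq c/2$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
If $\C$ is not a binary repetition code, then $e\leq e_0(q,b)$ by Theorem \ref{thm:radius}. For each of the finitely many radii $2\leq e\leq e_0(q,b)$, the number of blocks is bounded by Theorem \ref{thm:23} or Theorem \ref{thm:4}.
\end{proof}

\section{Conclusions}

Over a fixed field and with blocks of bounded size, all but finitely many additive perfect codes correcting at least two errors are binary repetition codes, however the shapes of the blocks are mixed. Any other infinite family over a fixed field must therefore have blocks of unbounded size, or consist, with finitely many exceptions, of non-additive codes of bounded radius.

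We have not obtained a full classification. The number $t_0(q,b)$ depends on Proposition \ref{prop:reg}, and we give no explicit value for it, so sporadic codes are not excluded. Our arguments also leave open whether additivity alone, or the bound on the blocks alone, gives finiteness. The codes of Etzion and Greenberg show that some hypothesis is needed.

\end{document}
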